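# VOXELS IN PLACE OF SUBJECTS: MINIMAX REGRESSION AND VARIABLE SELECTION FOR SPATIAL WISHART FIELDS

Claude

*Autonomous unpublished manuscript*

Diffusion tensor imaging studies record a $3\times3$ positive definite matrix at many voxels for few subjects. We determine how far voxels can make up for subjects. We consider $n$ subjects observed at $N$ grid points of a fixed cube of dimension $D\in\{2,3\}$. The noise is a spatial Wishart process with known law, $m$ degrees of freedom, Matérn-type smoothness $\nu\in(0,1)$ and no added measurement error. With no assumption on how the mean tensor varies over space, the minimax squared error at a voxel, in probability, has order $n^{-1}N^{-2\nu/(2\nu+D)}$. A closed-form estimator attains this rate for all $n\ge6$ and $m\ge3$, so six subjects suffice for consistency. In contrast, Cholesky Fréchet regression smoothed with nonrandom weights cannot improve on $n^{-1}$, even for a constant field. In log-Cholesky regression with $m\ge15$, bounded linear predictors and a balanced design with $p\lesssim\sqrt n$, the minimax rate is multiplied by $p$. With a bounded number of active variables among $p\le e^{cn}$ bounded, well-conditioned random predictors, the smallest selectable effect in that model has order $N^{-\nu/(2\nu+D)}(\log p/n)^{1/2}$, attained by exhaustive search. The same regression and selection rates hold for scalar images whose noise is a known, smooth, bi-Lipschitz, non-affine transform of a Gaussian field. For an affine transform, voxels do not improve the regression rate.

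*Keywords and phrases:* Diffusion tensor imaging, Fréchet regression, Infill asymptotics, Minimax rate, Spatial Wishart process, Variable selection.

## 1 Introduction

Diffusion tensor imaging (DTI) describes the movement of water in tissue by one symmetric positive definite (SPD) matrix per voxel. Imaging-genetics studies ask which genetic markers affect these matrices, and where diseased and healthy brains differ. Subjects are scarce and voxels are plentiful, so analysts try to borrow strength across voxels.

This paper is motivated by Yan et al. (2024). They screen predictors at each voxel by distance covariance, fit the Fréchet regression of Petersen and Müller (2019), and average neighboring fits. They test the method on the spatial Wishart process model of Lan et al. (2022), and they leave open how to use spatial dependence in selecting variables. Behind both of their stages is one question: how much information do additional voxels carry?

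There are two reasons to expect very little. First, noise that is correlated across the region cannot be averaged away. In functional data analysis, the minimax risk for a mean curve accordingly has a floor of order $n^{-1}$, however densely the curves are sampled (Cai and Yuan, 2011). Second, the tensor field changes abruptly at tissue boundaries. If the field is arbitrary, a neighboring voxel seems to say nothing about the voxel of interest.

Existing smoothers for tensors and other manifold-valued data rely on regularity of the regression function (Yuan et al., 2012; Carmichael et al., 2013; Chouaf and Liu, 2026). To our knowledge, none comes with an error bound that vanishes for fixed $n$ when the noise is correlated over a fixed domain.

We show that both obstacles can be overcome. Certain functions of the data, such as residuals of log-determinants, are exactly free of the regression function. The local roughness of such a residual field depends on the current value of the noise, and therefore measures the noise. The resulting rate is that of nonparametric regression for a function as smooth as the *noise*, and we prove matching lower bounds. For exponential correlation in three dimensions, the squared error falls from $n^{-1}$ to $n^{-1}N^{-1/4}$.

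Several ingredients are classical. Quadratic variations identify the local behavior of Gaussian fields (Istas and Lang, 1997) and of their transforms (Chan and Wood, 2004). Level-dependent roughness underlies volatility estimation (Genon-Catalot and Jacod, 1993), and our window balances the same two errors as a spot volatility estimator (Foster and Nelson, 1996). We recover individual variances from residuals as in Rao (1970). Our contribution is to use roughness to estimate an unrestricted *mean* field, and to find the optimal rates for doing so.

Section 2 presents the method and its theory. Section 3 applies the results to the procedure and goals of Yan et al. (2024). Section 4 concludes. All proofs are in the Supplementary Material that follows.

## 2 Method

The method has two stages. Section 2.1 measures the noise, and Section 2.2 uses the measurements for estimation and selection. Section 2.3 gives lower bounds, and Section 2.4 discusses implementation.

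### 2.1 Stage I: Measuring the noise by its roughness

*2.1.1 Background.* Let $D\in\{2,3\}$ and $\mathcal V=\{h,2h,\dots,1\}^D$, so that there are $N=h^{-D}$ voxels. A *standard field* is a centered stationary Gaussian field on $\mathbb R^D$ with unit variance and correlation $K$.

**ASSUMPTION 1.** *The correlation $K$ is isotropic and does not change with $N$. Its spectral density satisfies $f(\xi)\asymp(1+|\xi|)^{-2\nu-D}$ for some $0<\nu<1$.*

This covers Matérn correlations with smoothness $\nu$. The exponential correlation used by Yan et al. (2024) has $\nu=1/2$.

Let $m\ge3$, and let $G_1,\dots,G_n$ be $3\times m$ matrices whose entries are all independent standard fields. The spatial Wishart process model (Gelfand et al., 2004; Lan et al., 2022) is
$$Y_i(w)=L_i(w)U_i(w)L_i(w)^T,\qquad U_i(w)=G_i(w)G_i(w)^T/m,\qquad w\in\mathcal V. \tag{2.1}$$
We consider two versions of (2.1) and a scalar analogue.

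* **Model I (one stratum).** The subjects share the value of a categorical predictor, and $L_i(w)=L(w)$ is an arbitrary invertible matrix. The target is $\Sigma=LL^T$.
* **Model II (tensor regression).** Here $L_i(w)=L(\eta_i(w))$ and $\eta_i(w)=\beta(w)^Tx_i\in\mathbb R^6$, with $x_i\in\mathbb R^p$. The matrix $L(\eta)$ is lower triangular, with diagonal $e^{\eta^{(1)}},e^{\eta^{(2)}},e^{\eta^{(3)}}$ and remaining entries $\eta^{(4)},\eta^{(5)},\eta^{(6)}$. This is the link in Section 3.1 of Yan et al. (2024).
* **Model III (scalar regression).** Here $Y_i(w)=\eta_i(w)+g(G_i(w))$ and $\eta_i(w)=\beta(w)^Tx_i\in\mathbb R$, where the $G_i$ are independent standard fields. The function $g\in C^3$ has $Eg(G_i(w))=0$, $0<\inf g'\le\sup g'<\infty$, and bounded $g''$ and $g'''$.

The fields $L(\cdot)$ and $\beta(\cdot)$ are nonrandom, and *no regularity in $w$ is assumed*. The noise law, meaning $K$ and either $m$ or $g$, is known unless stated otherwise. Constants $c,C,N_0$ may depend on this law, on $D$ and on constants in the assumptions. They never depend on $n,N,p$, the voxel or the unknown field. Matrix norms are Frobenius norms, and $\|\cdot\|_r$ is the $L^r$ norm of a random variable. Throughout, $N\ge N_0$ and
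$$\varepsilon=N^{-\nu/(2\nu+D)},\qquad \ell=\lceil\varepsilon^{-2/D}\rceil,\qquad\text{so that}\qquad \ell^{-D/2}\asymp(\ell h)^\nu\asymp\varepsilon. \tag{2.2}$$

*2.1.2 Proposed roughness statistic.* Fix a voxel $v$. Let $d_j$ be a step of length $h$ along axis $j$, taken in the positive direction if $v_j\le1/2$ and in the negative direction otherwise. The window is $W_v=\{v+\sum_jt_jd_j:\ t_j=0,\dots,\ell-1\}$. For a real field $\phi$, put
$$\delta\phi(w)=\phi(w)-2\phi(w+d_1)+\phi(w+2d_1),\qquad R_v(\phi)=\frac1{\gamma\ell^D}\sum_{w\in W_v}\{\delta\phi(w)\}^2,$$
where $\gamma$ is the variance of $\delta Z(w)$ for a standard field $Z$. By isotropy, the joint law of the noise at the points used by $R_v$ is the same for all $v$.

**LEMMA 1.** *Suppose Assumption 1 holds, and let $G$ be a vector of $J$ independent standard fields. Let $\sigma:\mathbb R^J\to[0,\infty)$ be 1-Lipschitz, with $\sup_{1/2\le t\le1}E\,\sigma(tG(v))^{-25/2}<\infty$. Let $F$ be $C^2$ on $\{\sigma>0\}$, with $|\nabla F|\le C\sigma^{-1}$ and $\|\nabla^2F\|\le C\sigma^{-2}$. Then*
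$$\big\|R_v(F(G))-|\nabla F(G(v))|^2\big\|_3\le C'\varepsilon .$$

Any observable function of the noise thus reveals a second function of the noise, its squared gradient, to accuracy $\varepsilon$.

### 2.2 Stage II: Estimation and selection

*2.2.1 Categorical predictors.* In Model I, form $\lfloor n/6\rfloor$ disjoint blocks of six subjects and discard the rest. For subject $i$, let $S(w)$ be the sum of the six tensors in its block, and define
$$P_i=\operatorname{tr}(S^{-1}Y_i),\qquad M_i=S^{-1}(Y_i-Y_iS^{-1}Y_i)S^{-1}.$$
The field $P_i$ does not depend on $L(\cdot)$, and its squared gradient in the latent Gaussian variables turns out to be $(4/m)\operatorname{tr}(\Sigma M_i)$. This suggests the linear least squares estimator
$$\check\Sigma(v)=\operatorname*{argmin}_{B=B^T}\sum_i\{R_v(P_i)-\operatorname{tr}(BM_i(v))\}^2,\qquad\widehat\Sigma(v)=\check\Sigma(v)/c_N. \tag{2.3}$$
Here $c_N=E\{R_v(P_1)\operatorname{tr}M_1(v)\}/E\{\operatorname{tr}M_1(v)\}^2$, evaluated at $L\equiv I$.

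We use the loss $\rho(\widehat\Sigma,\Sigma)=\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|$. If $\rho\le1/2$, then $\widehat\Sigma$ is SPD and its affine-invariant Riemannian distance $d_R$ from $\Sigma$ is at most $2\rho$.

**THEOREM 1.** *Suppose Assumption 1 holds in Model I, with $m\ge3$. For every $\alpha\in(0,1)$ there is $C_\alpha$ such that, for all $n\ge6$, all fields $L(\cdot)$ and all voxels $v$,*
$$P\{\rho(\widehat\Sigma(v),\Sigma(v))>C_\alpha\varepsilon/\sqrt n\}\le\alpha .$$

**REMARK 1.** The law of the error is the same for every $L(\cdot)$, so edges are not blurred. Also, $\gamma\check\Sigma$ can be computed from the data and $\nu$ alone. It estimates $\Sigma$ up to a factor common to all voxels, and to all strata with the same noise law. Fractional anisotropy, eigenvectors and group contrasts are unaffected by that factor. If the Matérn range is unknown and $n$ is fixed, the factor cannot be estimated consistently, because suitable joint changes of variance and range give equivalent Gaussian laws (Zhang, 2004).

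*2.2.2 General predictors.* We treat Models II and III together. Let the design $X$ have rows $x_i^T$ and rank $p$. Put $H=X(X^TX)^{-1}X^T$, $\Pi=I-H$ and $\kappa=\max_iH_{ii}$.

**ASSUMPTION 2.** *Either Model II holds with $m\ge15$ and $\max_i|\eta_i(v)|\le A$ for a known $A\ge1$, or Model III holds and $g$ is not affine.*

In Model II, the bound on $m$ supplies moments of $U_i^{-1}$, and the bound on $\eta_i$ is needed only at the target voxel. Define $\Lambda_i$, $F$ and $T$ as follows.

| Model | $\Lambda_i$ | $F(G)$ | $T(\eta,y)$ |
|---|---|---|---|
| II | $\log\det Y_i$ | $\log\det(GG^T/m)$ | $(4/m)\operatorname{tr}\{L(\eta)L(\eta)^Ty^{-1}\}$ |
| III | $Y_i$ | $g(G)$ | $g'(g^{-1}(y-\eta))^2$ |

In both models, $\Lambda_i(w)-F(G_i(w))$ is linear in $x_i$, and
$$\tau_i:=|\nabla F(G_i(v))|^2=T(\eta_i(v),Y_i(v)).$$
The residual fields $(e_1,\dots,e_n)^T=\Pi\Lambda$ are therefore free of $\beta(\cdot)$. With $\circ$ denoting the entrywise product, estimate $\tau$ by
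$$\widehat\tau=(\Pi\circ\Pi)^{-1}\big(R_v(e_1),\dots,R_v(e_n)\big)^T.$$

Let $\widetilde\beta$ be a least squares pilot fitted at $v$. In Model III its responses are $Y_i(v)$. In Model II they are $\log C_{i,kk}-E\log C^0_{kk}$ and $C_{i,kl}/EC^0_{ll}$ for $k>l$, where $C_i$ and $C^0$ are the lower Cholesky factors of $Y_i(v)$ and $U_1(v)$. For a small constant $\delta_0$, define
$$\widehat\beta(v)\in\operatorname*{argmin}_{B:\ \max_i|(B-\widetilde\beta)^Tx_i|\le\delta_0}\ \sum_i\Big[\{\widehat\tau_i-T(B^Tx_i,Y_i(v))\}^2+2\mu^TB^Tx_i\Big], \tag{2.4}$$
where
$$\mu=E\big[\{R_v(F(G_i))-\tau_i\}\,\nabla_\eta T(\eta_i(v),Y_i(v))\big].$$
The proof shows that $\mu$ depends only on $N$ and the noise law.

**THEOREM 2.** *Suppose Assumptions 1 and 2 hold. There is a constant $\delta_0>0$, and for every $\alpha\in(0,1)$ there are $c_\alpha,C_\alpha>0$, such that $p\kappa\le c_\alpha$ implies*
$$P\Big\{\frac1n\sum_i|(\widehat\beta(v)-\beta(v))^Tx_i|^2>C_\alpha\frac{p\,\varepsilon^2}{n}\Big\}\le\alpha .$$

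For a balanced design, with $\kappa\asymp p/n$, the condition holds when $n$ exceeds a large multiple of $p^2$.

*2.2.3 High-dimensional predictors.* We now allow $p$ to be much larger than $n$.

**ASSUMPTION 3.** *The $x_i$ are i.i.d., independent of the noise, and have entries in $[-1,1]$. For a known fixed $s\ge1$, at most $s$ predictors have a nonzero coefficient at any of the voxels used by $R_v$. Every principal submatrix of $Ex_1x_1^T$ of size at most $2s$ has eigenvalues at least $c_0>0$.*

Assumption 2 is now understood to hold almost surely. We combine the median trick of Nemirovski and Yudin (1983) with pairwise comparisons in the style of Lepski (1990). Form $k=\lceil4\log\{(p+1)^{2s}/\alpha\}\rceil$ disjoint folds of $\lfloor n/k\rfloor$ subjects. For a set $\mathcal I$ of at most $2s$ predictors, compute (2.4) on each fold using those predictors, taking the value zero if it is undefined. Let $\widehat\beta_{\mathcal I}$ be the entrywise median of these fits, padded with zeros, and put $\widehat\beta_\emptyset=0$. Choose
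$$\widehat{\mathcal I}\in\operatorname*{argmin}_{|\mathcal I|\le s}\ \max_{|\mathcal I'|\le s}\|\widehat\beta_{\mathcal I\cup\mathcal I'}-\widehat\beta_{\mathcal I}\|_{\max},$$
where $\|\cdot\|_{\max}$ is the largest absolute entry.

**THEOREM 3.** *Suppose Assumptions 1–3 hold and $p\ge2$. There is $C$ such that, for $\alpha\in(0,1)$ and $n\ge C\log(p/\alpha)$, with probability at least $1-\alpha$,*
$$\|\widehat\beta_{\widehat{\mathcal I}}-\beta(v)\|_{\max}\le r:=C\varepsilon\sqrt{\log(p/\alpha)/n}.$$
*On this event, if every nonzero row of $\beta(v)$ has an entry larger than $2r$ in absolute value, thresholding at $r$ selects exactly the predictors active at $v$.*

No condition on marginal dependence is required. If the assumptions hold at every voxel, replacing $\alpha$ by $\alpha/N$ gives selection at all voxels simultaneously.

### 2.3 Lower bounds

**THEOREM 4.** *Suppose Assumption 1 holds, and let $m\ge3$. There is $c>0$ such that, for every voxel $v$ and every procedure based on the complete images, each of the following events has probability at least $1/2$ for some value of the unknown field.*

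*(a) In Model I, $\rho(\widehat\Sigma(v),\Sigma(v))\ge c\varepsilon/\sqrt n$.*

*(b) In Model II or III, for any design with $p\kappa\le1$, $n^{-1}\sum_i|\widehat\eta_i(v)-\eta_i(v)|^2\ge cp\varepsilon^2/n$.*

*(c) In Model II or III, under Assumption 3 with $16\le p\le e^n$, the active set at $v$ is misidentified, although it consists of one predictor with coefficient $c\varepsilon\sqrt{\log p/n}$.*

*The fields used have linear predictors bounded by one, with $\nu$-Hölder seminorm at most one. In (a) they are fields of Model II with $x_i=1$.*

*Part (c) also holds with $\varepsilon$ replaced by $1$ for procedures that use only the data at $v$. In Model III with affine $g$, part (b) holds with $\varepsilon$ replaced by $1$, already for spatially constant $\beta$.*

**REMARK 2.** The rates in Theorems 1–3 are therefore minimax, and assuming that the signal is as regular as the noise does not improve them. Since least squares attains $p/n$, Model III has a dichotomy. Its regression rate is $p/n$ for Gaussian noise and $(p/n)N^{-2\nu/(2\nu+D)}$ for every other admissible $g$. There is no conflict with Cai and Yuan (2011), whose bound is a worst case over noise laws.

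### 2.4 Algorithm and tuning parameter selection

**Algorithm 1: Roughness estimator for one stratum**

*Stage I.* At every voxel, compute $P_i$ and $M_i$ within blocks. Compute $R_v(P_i)$ by cumulative sums.

*Stage II.* At every voxel, solve the $6\times6$ normal equations of (2.3) and divide by $c_N$.

Given $c_N$, the cost is $O(nN)$. The window size is set by (2.2). The constants $c_N$ and $\mu$ are expectations over the noise on a single window, so they can be evaluated by simulation. The search in Theorem 3 requires $O(kp^{2s})$ fits per voxel and is practical only for small $s$.

## 3 Application: Smoothing and Group Comparison in DTI

With a fixed predictor set, the smoothed estimator of Yan et al. (2024, Lemma 3) is built from a weighted average of Cholesky factors. The leading entry of that average is
$$\widehat l=\sum_ia_i\sum_{w\in\mathcal V}\omega_wY_{i,11}(w)^{1/2},\qquad\sum_ia_i=1,\quad\omega_w\ge0,\quad\sum_w\omega_w=1.$$
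The subject weights $a_i$ may be negative. The next result concerns a constant field, where smoothing causes no blurring.

**PROPOSITION 1.** *Suppose Assumption 1 holds and $L_i\equiv I$ in (2.1). There is $c>0$ such that $P(|\widehat l-l|\ge c/\sqrt n)\ge c$ for all $n$, all $N$, all nonrandom weights as above and every real number $l$.*

No fixed neighborhood, weighting or bias correction removes this floor. By Theorem 4, their voxelwise screening also needs effects of order $\sqrt{\log p/n}$ for exact selection. Theorems 1–3 improve both orders by the factor $\varepsilon$. For exponential correlation, this factor is $N^{-1/6}$ in a slice and $N^{-1/8}$ in a volume.

Their second goal is to locate differences between two groups. Suppose both groups follow Model I with the same noise law and at least $n\ge6$ subjects each. The statistic $d_R(\check\Sigma_1(v),\check\Sigma_2(v))$ does not involve $c_N$ or $\gamma$. If $C_\alpha\varepsilon/\sqrt n\le1/2$, Theorem 1 and the triangle inequality place it within $4C_\alpha\varepsilon/\sqrt n$ of $d_R(\Sigma_1(v),\Sigma_2(v))$ with probability at least $1-2\alpha$. The region of difference may have any shape.

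## 4 Conclusion

We have found the optimal exchange rate between voxels and subjects in the spatial Wishart process model. The gain requires no smoothness of the regression function. It comes from the dependence of the noise's roughness on its level, which averaging does not use.

The results have limits. They concern finer sampling of a fixed domain, and they exclude independent measurement error, which would distort the finest increments. Apart from Remark 1, the noise law is known. For $3\le m<15$, our upper bound covers only categorical predictors. The constants are not optimized, and we report no numerical study. Removing these restrictions, and finding a selection method that is fast for growing $s$, remain open.

## SUPPLEMENTARY MATERIAL

### Supplement A: Proof of Lemma 1

Put $b=2\nu+D\in(2,5)$. On the lattice $h\mathbb Z^D$, a standard field $Z$ has spectral density
$$f_h(\theta)=h^{-D}\sum_{j\in\mathbb Z^D}f\{(\theta+2\pi j)/h\}\asymp h^{2\nu}(h+|\theta|)^{-b},\qquad\theta\in[-\pi,\pi]^D. \tag{A.1}$$
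Indeed, the term $j=0$ has this order, and the others sum to $O(h^{2\nu})$. We have
$$E\{Z(w)-Z(w')\}^2\le C|w-w'|^{2\nu},\qquad\gamma\asymp h^{2\nu},\qquad\sum_{w\in h\mathbb Z^D}\operatorname{Cov}\{\delta Z(0),\delta Z(w)\}^2\le C\gamma^2. \tag{A.2}$$
The first bound follows by integrating $\min(1,|\xi|^2|w-w'|^2)f(\xi)$. For the others, $\delta Z$ has spectral density $|1-e^{i\theta_1}|^4f_h(\theta)$. This is at least $ch^{2\nu}$ where $|\theta_1|\ge1$, and at most $Ch^{2\nu}|\theta|^{4-b}$ everywhere. The function $|\theta|^{4-b}$ is square integrable because $4\nu+D<8$, so Parseval's identity applies.

For $N\ge N_0$, all correlations among the points used by $R_v$ exceed $1/2$. A convex combination $z$ of values of $G$ at these points therefore has i.i.d. centered Gaussian coordinates with variance in $[1/2,1]$. Hence $\|\sigma(z)^{-2}\|_{25/4}\le C$. A segment between two such combinations almost surely avoids $\{\sigma=0\}$. To see this, note that the integral of $\sigma^{-1}$ along the segment has finite mean, whereas a zero of the Lipschitz function $\sigma$ would make it diverge.

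Let $w,w'$ be adjacent points used by $R_v$. Put $z_t=G(w)+t\{G(w')-G(w)\}$ and $\psi=\nabla F(G(v))$. Then
$$F(G(w'))-F(G(w))-\psi^T\{G(w')-G(w)\}=\int_0^1\!\!\int_0^1\{z_t-G(v)\}^T\,\nabla^2F\big(G(v)+u\{z_t-G(v)\}\big)\,\{G(w')-G(w)\}\,du\,dt.$$
By (A.2) and the Minkowski and Hölder inequalities, the right side has $L^6$ norm at most $C(\ell h)^\nu h^\nu$. With $\zeta(w)=\delta G(w)/\sqrt\gamma$, it follows that
$$\gamma^{-1/2}\,\delta\{F(G)\}(w)=\psi^T\zeta(w)+r(w),\qquad\|r(w)\|_6\le C\varepsilon .$$

Let $Q=\ell^{-D}\sum_{w\in W_v}\zeta(w)\zeta(w)^T$, so that $EQ=I$. By (A.2), the entries of $Q$ have variance $O(\ell^{-D})=O(\varepsilon^2)$. All moments of a Gaussian polynomial of degree two are comparable (Janson, 1997, Theorem 5.10), so $Q-I$ has $L^6$ norm $O(\varepsilon)$. Finally,
$$R_v(F(G))-|\psi|^2=\psi^T(Q-I)\psi+\ell^{-D}\sum_{w\in W_v}\{2\psi^T\zeta(w)\,r(w)+r(w)^2\}.$$
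Both $|\psi|^2$ and $\psi^T\zeta(w)$ are bounded in $L^6$, so Hölder's inequality completes the proof. ∎

**Verifying the conditions.** For a $3\times J$ matrix $G$, let $\sigma(G)$ be its smallest singular value, which is 1-Lipschitz and homogeneous. For standard Gaussian $G$, each diagonal entry of $(GG^T)^{-1}$ is the reciprocal of a $\chi^2_{J-2}$ variable. Since $\sigma^{-2}\le\operatorname{tr}(GG^T)^{-1}$, the moment condition holds when $J\ge15$.

Suppose $F$ is smooth on matrices of full rank, and $F(BG)-F(G)$ is constant in $G$ for each invertible $B$. The first two derivatives of $F$ are bounded on the compact set $\{GG^T=I\}$. Taking $B=(GG^T)^{-1/2}$ then gives the derivative bounds in Lemma 1. This covers $P_i$, with $J=6m$, and $\log\det(GG^T/m)$, with $J=m$. In Model III we take $\sigma\equiv1$.

### Supplement B: Proofs of the upper bounds

**Proof of Theorem 1.** Replacing every $Y_i(w)$ by $B(w)Y_i(w)B(w)^T$ leaves $P_i$ unchanged and turns $M_i$ into $B^{-T}M_iB^{-1}$. It therefore turns $\check\Sigma(v)$ into $B(v)\check\Sigma(v)B(v)^T$. The loss is invariant under this change, so we may assume $L\equiv I$.

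For $j$ in the block of $i$, put $B_j=\mathbf 1_{\{j=i\}}S^{-1}-S^{-1}U_iS^{-1}$. The gradient of $P_i$ in $G_j$ is $(2/m)B_jG_j$. Expanding and using $\sum_jU_j=S$ gives $\sum_jB_jU_jB_j=M_i$. Hence $|\nabla P_i|^2=(4/m)\operatorname{tr}M_i$, and Lemma 1 gives
$$\|R_v(P_i)-(4/m)\operatorname{tr}M_i\|_3\le C\varepsilon,$$
where $M_i=M_i(v)$ from now on. Since $0\preceq M_i\preceq S^{-1}$, the matrix $M_i$ is bounded in $L^6$. In particular $c_N=4/m+O(\varepsilon)$.

For a block $\mathcal B$, define
$$\xi_{\mathcal B}=\sum_{i\in\mathcal B}\{R_v(P_i)-c_N\operatorname{tr}M_i\}M_i,\qquad\mathcal H_{\mathcal B}(B)=\sum_{i\in\mathcal B}\operatorname{tr}(BM_i)M_i .$$
Hölder's inequality gives $E\|\xi_{\mathcal B}\|^2\le C\varepsilon^2$. Multiplying all the $G_i$ by one orthogonal matrix preserves their law and conjugates $\xi_{\mathcal B}$, so $E\xi_{\mathcal B}$ is a multiple of $I$. Its trace is zero by the definition of $c_N$. Thus $E\xi_{\mathcal B}=0$. The normal equations read
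$$\Big(\sum_{\mathcal B}\mathcal H_{\mathcal B}\Big)(\check\Sigma(v)-c_NI)=\sum_{\mathcal B}\xi_{\mathcal B}. \tag{B.1}$$

We claim that the six matrices $M_i$ of a block are almost surely linearly independent. Their determinant, in a basis of the symmetric matrices, is a rational function of the Gaussian entries, so one example suffices. Let $u_1,\dots,u_6$ be unit vectors along the six axes through the vertices of a regular icosahedron. They satisfy $\sum_iu_iu_i^T=2I$ and $(u_i^Tu_j)^2=1/5$ for $i\ne j$. Taking $G_i(v)=(u_i,0,\dots,0)$ gives $M_i=(m/8)u_iu_i^T$. These matrices have a nonsingular Gram matrix, which proves the claim.

The smallest eigenvalues of the operators $\mathcal H_{\mathcal B}$ are thus i.i.d. and positive, with a law depending only on $m$. Choose $t_\alpha>0$ so that each is below $t_\alpha$ with probability at most $\alpha/4$. Let $k=\lfloor n/6\rfloor$. By Markov's inequality, at least half of the $k$ eigenvalues are at least $t_\alpha$ with probability at least $1-\alpha/2$. The operator in (B.1) then has smallest eigenvalue at least $kt_\alpha/2$. By Chebyshev's inequality, the right side of (B.1) has norm at most $C\varepsilon\sqrt{k/\alpha}$ with probability at least $1-\alpha/2$. Since $k\asymp n$, the theorem follows. ∎

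**Proof of Theorem 2.** We suppress the argument $v$. Put $\tilde x_i=(X^TX)^{-1/2}x_i$, so that $\sum_i\tilde x_i\tilde x_i^T=I$ and $|\tilde x_i|^2=H_{ii}$. Any collection of vectors $u_i=B^Tx_i$ can be written as $u_i=\Theta^T\tilde x_i$, with $\|u\|^2:=\sum_i|u_i|^2=\|\Theta\|^2$.

*Step 1: the pilot.* By the Bartlett decomposition, the subdiagonal entries of $C^0$ have mean zero. Since $C_i=L_iC^0_i$, with $C_i^0$ distributed as $C^0$, the pilot responses have mean $\eta_i$ and bounded variance. The same is true in Model III. Therefore
$$E\max_i|(\widetilde\beta-\beta)^Tx_i|^2\le Cp\kappa.$$
For small $c_\alpha$, the true $\beta$ is feasible in (2.4) with probability at least $1-\alpha/4$.

*Step 2: the effect of taking residuals.* Let
$$R_{jl}=\frac1{\gamma\ell^D}\sum_{w\in W_v}\delta\{F(G_j)\}(w)\,\delta\{F(G_l)\}(w).$$
Then $R_v(e_i)=\sum_j\Pi_{ij}^2R_{jj}+o_i$, where $o_i=\sum_{j\ne l}\Pi_{ij}\Pi_{il}R_{jl}$.

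For $j\ne l$, apply Lemma 1 to $F(G_j)\pm F(G_l)$, using $\min\{\sigma(G_j),\sigma(G_l)\}$. The two squared gradients coincide, so subtraction gives $\|R_{jl}\|_2\le C\varepsilon$. By stationarity, $E\delta\{F(G_j)\}(w)=0$, so the $R_{jl}$ for distinct unordered pairs are orthogonal. Using $\sum_j\Pi_{ij}^2=\Pi_{ii}$, we get
$$Eo_i^2\le C\varepsilon^2(\Pi_{ii}^2-\Pi_{ii}^4)\le C\varepsilon^2H_{ii}.$$
Moreover $\Pi\circ\Pi=I-2\operatorname{diag}(H)+H\circ H\succeq I/2$ when $\kappa\le1/4$. Consequently
$$\widehat\tau_i=\tau_i+a_i+r_i,\qquad\|a_i\|_3\le C\varepsilon,\qquad E\sum_ir_i^2\le Cp\varepsilon^2, \tag{B.2}$$
where $a_i=R_{ii}-\tau_i$ depends only on subject $i$.

*Step 3: the derivatives of $T$.* Let $\dot T_i=\nabla_\eta T(\eta_i,Y_i)$ and $V_i=|\dot T_i|+\sup_{|u|\le1}\|\nabla_\eta^2T(\eta_i+u,Y_i)\|$. We claim that, for a constant $\lambda>0$,
$$\|V_i\|_6\le C,\qquad E\dot T_i\dot T_i^T\succeq\lambda I,\qquad Ea_i\dot T_i=\mu\ \text{ for every value of }\eta_i. \tag{B.3}$$

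In Model III, $\dot T_i=-2g''(G_i)$ and $V_i$ is bounded. Also $Eg''(G_i)^2>0$ because $g$ is not affine. This proves (B.3).

In Model II, $V_i\le C\|U_i^{-1}\|$, which is bounded in $L^6$. Write $\Sigma(\eta)=L(\eta)L(\eta)^T$ and $B_u=L^{-1}(\partial_u\Sigma)L^{-T}$, evaluated at $\eta_i$. Then $u^T\dot T_i=(4/m)\operatorname{tr}(B_uU_i^{-1})$. The map $\eta\mapsto\Sigma(\eta)$ is a diffeomorphism, so $\|B_u\|\ge c|u|$ for $|\eta_i|\le A$. Since $U_i^{-1}$ has a density on the symmetric matrices, the second claim follows.

Orthogonal invariance gives $Ea_iU_i^{-1}=c'I$ for a scalar $c'$. Also
$$\operatorname{tr}B_u=\partial_u\log\det\Sigma=2(u^{(1)}+u^{(2)}+u^{(3)}).$$
Hence $Ea_i\dot T_i=(8c'/m)(1,1,1,0,0,0)^T$, which proves the third claim.

*Step 4: uniform bounds.* For independent square matrices $B_i$ of a fixed size,
$$E\Big\|\sum_i(B_i-EB_i)\otimes\tilde x_i\tilde x_i^T\Big\|^2\le p\kappa\max_iE\|B_i\|^2.$$
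Apply this to $\dot T_i\dot T_i^T$, $V_i^2$ and $|a_i|V_i$, noting that $\|a_iV_i\|_2\le C\varepsilon$. For small $c_\alpha$, with probability at least $1-\alpha/4$, every $u_i=\Theta^T\tilde x_i$ satisfies
$$\sum_i(\dot T_i^Tu_i)^2\ge\frac\lambda2\|u\|^2,\qquad\sum_iV_i^2|u_i|^2\le C_1\|u\|^2,\qquad\sum_i|a_i|V_i|u_i|^2\le C_1\varepsilon\|u\|^2. \tag{B.4}$$
The constant $C_1$ does not depend on $\alpha$.

By (B.3), $\Omega=\sum_i\tilde x_i(a_i\dot T_i-\mu)^T$ is a sum of independent centered terms, with $E\|\Omega\|^2\le Cp\varepsilon^2$. Together with (B.2), this shows that $\|\Omega\|^2+\sum_ir_i^2\le Cp\varepsilon^2/\alpha$ with probability at least $1-\alpha/2$.

*Step 5: conclusion.* Work on the intersection of these events. Put $u_i=(\widehat\beta-\beta)^Tx_i$, so that $|u_i|\le2\delta_0\le1$. Let $\Delta_i=T(\eta_i+u_i,Y_i)-\tau_i$. Taylor's formula gives $|\Delta_i-\dot T_i^Tu_i|\le V_i|u_i|^2$. By (B.4),
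$$\sum_i\Delta_i^2\ge(\lambda/4-4C_1\delta_0^2)\|u\|^2\ge\lambda\|u\|^2/8$$
once $\delta_0$ is small. Comparing the objective in (2.4) at $\widehat\beta$ and at $\beta$ gives
$$\sum_i\Delta_i^2\le2\sum_i(a_i+r_i)\Delta_i-2\sum_i\mu^Tu_i\le2\|\Omega\|\|u\|+2C_1\varepsilon\|u\|^2+\frac12\sum_i\Delta_i^2+2\sum_ir_i^2 .$$
For $N\ge N_0$ we have $2C_1\varepsilon\le\lambda/32$. It follows that $\|u\|^2\le C(\|\Omega\|^2+\sum_ir_i^2)\le Cp\varepsilon^2/\alpha$. ∎

**Proof of Theorem 3.** Let $\mathcal I_*$ be the set of at most $s$ predictors that are active somewhere among the voxels used by $R_v$. Fix a nonempty $\mathcal I\supseteq\mathcal I_*$ with $|\mathcal I|\le2s$, and fix a fold. Its size $n'=\lfloor n/k\rfloor$ exceeds a large constant.

By Chebyshev's inequality, with probability at least $0.95$ the fold's normalized Gram matrix on $\mathcal I$ has eigenvalues at least $c_0/2$. Its leverages are then at most $4s/(c_0n')$. Conditionally on such a design, Theorem 2 applies with $\alpha=0.05$. So the fit on this fold has entrywise error at most $r_0=C\varepsilon/\sqrt{n'}$ with probability at least $0.9$.

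By Hoeffding's inequality, more than half of the folds succeed except with probability $e^{-0.32k}$. A union bound over at most $(p+1)^{2s}$ sets shows that, with probability at least $1-\alpha$,
$$\|\widehat\beta_{\mathcal I}-\beta(v)\|_{\max}\le r_0\qquad\text{for all }\mathcal I\supseteq\mathcal I_*\text{ with }|\mathcal I|\le2s.$$
On this event the selection criterion is at most $2r_0$ at $\mathcal I_*$, and hence at $\widehat{\mathcal I}$. Taking $\mathcal I'=\mathcal I_*$ gives $\|\widehat\beta_{\widehat{\mathcal I}}-\beta(v)\|_{\max}\le3r_0$. Since $k\asymp\log(p/\alpha)$, this is the stated bound. The thresholding claim follows at once. ∎

### Supplement C: Proofs of the lower bounds

Fix a smooth function $\psi_0:\mathbb R^D\to[0,1]$, supported in $[-1,1]^D$, with $\psi_0(0)=1$. Put $\psi(w)=\psi_0\{(w-v)/(\ell h)\}$.

**LEMMA 2.** *Suppose Assumption 1 holds. Let $\Psi(0,z)=0$. For $|t|\le1$, suppose that $|\partial_t^j\Psi|\le C(1+|z|)$ for $j=1,2,3$, and that $|\partial_t\partial_z\Psi|\le C$. Let $Z$ be a standard field and $\Xi(w)=\Psi(t\psi(w),Z(w))$. There is $t_0>0$ such that, for $|t|\le t_0$, the laws on $\mathcal V$ satisfy*
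$$\mathrm{KL}(Z+\Xi\,\|\,Z)\le C't^2/\varepsilon^2 .$$

*Proof.* Let $\Gamma$ be the correlation matrix of $Z$ on $\mathcal V$. We have $|\partial_z\Psi(t,z)|\le C|t|\le1/2$ for small $t_0$, so $Z\mapsto Z+\Xi$ is a coordinatewise diffeomorphism. Gaussian integration by parts gives $EZ^T\Gamma^{-1}\Xi=\sum_wE\partial_z\Psi$, where $\partial_z\Psi$ is evaluated at $(t\psi(w),Z(w))$. A change of variables then yields
$$\mathrm{KL}=\sum_{w\in\mathcal V}E\{\partial_z\Psi-\log(1+\partial_z\Psi)\}+\tfrac12E\,\Xi^T\Gamma^{-1}\Xi. \tag{C.1}$$
The sum has $O(\ell^D)$ nonzero terms, so it is at most $Ct^2\ell^D\asymp t^2/\varepsilon^2$.

Let $\phi$ be finitely supported on $h\mathbb Z^D$, with Fourier series $\widehat\phi$. For $u$ supported on $\mathcal V$, Parseval's identity and the Cauchy–Schwarz inequality give $(u^T\phi)^2\le C(u^T\Gamma u)\int|\widehat\phi|^2/f_h$. By (A.1), the restriction of $\phi$ to $\mathcal V$ therefore satisfies
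$$\phi^T\Gamma^{-1}\phi\le Ch^{-2\nu}\int_{[-\pi,\pi]^D}|\widehat\phi(\theta)|^2(h+|\theta|)^b\,d\theta. \tag{C.2}$$
On the whole lattice, split $\Xi=\Xi_1+\Xi_2$, where $\Xi_1(w)=\Psi(t\psi(w),Z(v))$. Both parts are supported on $O(\ell^D)$ points.

The values of $\Xi_1$ have $L^2$ norm $O(|t|)$, and its third differences along each axis have $L^2$ norm $O(|t|\ell^{-3})$. Since $b\le6$ and $h\le1/\ell$,
$$(h+|\theta|)^b\le C\ell^{-b}\Big(1+\ell^6\sum_j|1-e^{i\theta_j}|^6\Big).$$
Thus (C.2) gives $E\,\Xi_1^T\Gamma^{-1}\Xi_1\le Ct^2h^{-2\nu}\ell^{D-b}=Ct^2(\ell h)^{-2\nu}$.

The values of $\Xi_2$ also have $L^2$ norm $O(|t|)$. For adjacent points $w,w'$,
$$|\Xi_2(w')-\Xi_2(w)|\le C|t|\{|Z(w')-Z(w)|+\ell^{-1}|Z(w)-Z(v)|\}.$$
On the support, this has $L^2$ norm $O(|t|h^\nu)$ by (A.2). Since $b\ge2$, we have $(h+|\theta|)^b\le C(h^2+\sum_j|1-e^{i\theta_j}|^2)$. Thus (C.2) gives $E\,\Xi_2^T\Gamma^{-1}\Xi_2\le Ct^2\ell^D$. By (2.2), both contributions are $O(t^2/\varepsilon^2)$. ∎

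**Proof of Theorem 4.** For $\vartheta\in\mathbb R^p$, let the first coordinate of $\eta_i(w)$ be $x_i^T\vartheta\,\psi(w)$, and let any other coordinates be zero. Call the resulting law $P_\vartheta$.

In Model II, this multiplies the $m$ fields in the first row of $G_i$ by $\exp\{x_i^T\vartheta\,\psi(w)\}$, so Lemma 2 applies with $\Psi=(e^t-1)z$. In Model III, it applies to $g^{-1}(Y_i)$ with $\Psi=g^{-1}(g(z)+t)-z$. By independence and data processing,
$$\mathrm{KL}(P_\vartheta\|P_0)\le C\varepsilon^{-2}|X\vartheta|^2\qquad\text{if }\max_i|x_i^T\vartheta|\le t_0. \tag{C.3}$$

For (b), draw $\vartheta$ uniformly from $\{|X\vartheta|\le r\}$, with $r=c_1\varepsilon\sqrt p$. Then $|x_i^T\vartheta|\le\sqrt\kappa\,r\le c_1\varepsilon$. For small $c_1$, (C.3) bounds the mutual information between $\vartheta$ and the data by $p$.

Consider the event that an estimate is within distance $e^{-4}r$ of $X\vartheta$. If $\vartheta$ were independent of the data, this event would have probability at most $e^{-4p}$, by comparing volumes. Data processing for its indicator bounds its actual probability by $(p+\log2)/(4p)<1/2$. This is the volume form of Fano's inequality (Duchi and Wainwright, 2013), and it proves (b).

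For (a), take $p=1$ and $x_i=1$, so that $\Sigma_{11}(v)=e^{2\vartheta}$. If $\rho\le1/2$, then $|\tfrac12\log\widehat\Sigma_{11}(v)-\vartheta|\le\rho$. Hence (a) follows from (b).

For (c), let $\vartheta$ be $t=c\varepsilon\sqrt{\log p/n}$ times a uniformly chosen coordinate vector. Averaging (C.3) over the design bounds the mutual information by $Cc^2\log p\le(\log p)/4$. Fano's inequality bounds the probability of a correct choice by $1/4+\log2/\log p\le1/2$.

In all three constructions, $|x_i^T\vartheta|$ is a small multiple of $\varepsilon$ at most, and $\psi$ has $\nu$-Hölder seminorm $O(1/\varepsilon)$. This gives the stated bounds on the fields.

If only voxel $v$ is observed, (C.1) with $\Gamma=1$ gives $\mathrm{KL}\le Ct^2$. The proof of (c) then applies with $\varepsilon$ replaced by $1$.

Finally, let $g$ be affine and take $\beta\equiv\vartheta$. The divergence is a constant times $|X\vartheta|^2\,\mathbf 1^T\Gamma^{-1}\mathbf 1$. Choose a smooth, compactly supported $\chi$ equal to one on $[0,1]^D$. Fourier inversion and the Cauchy–Schwarz inequality give $\mathbf 1^T\Gamma^{-1}\mathbf 1\le C\int_{\mathbb R^D}|\widehat\chi|^2/f<\infty$, uniformly in $N$. The proof of (b) then applies with $\varepsilon$ replaced by $1$. ∎

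**Proof of Proposition 1.** Write $\widehat l=\sum_ia_i\xi_i$, where $\xi_i=m^{-1/2}\sum_w\omega_w|z_i(w)|$ and $z_i$ is the first row of $G_i$. The $\xi_i$ are i.i.d., with bounded fourth moments by Jensen's inequality.

The Hermite expansion of the even function $|z|$ gives
$$\operatorname{Cov}(|z_1(w)|,|z_1(w')|)=\sum_{j\ge1}c_jK(w-w')^{2j},\qquad c_j\ge0.$$
Here $c_1>0$, because $|z|$ and $|z|^2$ are positively correlated. Partition $[0,1]^D$ into a fixed number $k$ of cells, within each of which $K^2\ge1/2$. Then
$$m\operatorname{Var}\xi_1\ge\frac{c_1}2\sum_{\text{cells}}\omega(\text{cell})^2\ge\frac{c_1}{2k}.$$
Hence $\operatorname{Var}\widehat l\ge c\sum_ia_i^2\ge c/n$, and the fourth central moment of $\widehat l$ is at most $C(\operatorname{Var}\widehat l)^2$. For every $l$, it follows that $E(\widehat l-l)^2\ge c/n$ and $E(\widehat l-l)^4\le C\{E(\widehat l-l)^2\}^2$. The Paley–Zygmund inequality completes the proof. ∎
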